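\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper, total={5.8in, 8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the minimal actuation time of the 1D wave equation in non-cylindrical domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
A string of fixed length is exactly controllable from one end only if the control acts, in total, for at least one round trip. We ask how long the control has to act when the endpoints move. For $C^1$ endpoints slower than the waves, we compute the infimum of this actuation time and show that bounded potentials do not change it. For periodic motions, its limit over long horizons is zero exactly when the ray map has no bounded invariant density. We then prove that it decays exponentially in the horizon, for an open dense set of lengths of the string, in two cases: when one of the two periodic motions is not real analytic, and when both are trigonometric polynomials (more generally, algebraic functions of $e^{2\pi it}$), not both constant. An explicit analytic motion shows that some such hypothesis is needed.
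\end{abstract}

\section{Introduction and preliminaries}

Let $\alpha,\beta$ satisfy
\begin{equation}
\alpha,\beta\in C^1([0,\infty)),\qquad \alpha<\beta,\qquad \|\alpha'\|_{\infty},\ \|\beta'\|_{\infty}<1,
\label{assumption}
\end{equation}
and put $Q_T=\{(t,x):0<t<T,\ \alpha(t)<x<\beta(t)\}$. Given a measurable potential $V$, bounded on every $Q_T$, we study the system
\begin{equation}
\left\{
\begin{array}{ll}
y_{tt}-y_{xx}+V(t,x)y=0 & \text{in } Q_T,\\
y(t,\alpha(t))=u(t),\quad y(t,\beta(t))=0 & \text{in } (0,T),\\
y(0,\cdot)=y_0,\quad y_t(0,\cdot)=y_1 & \text{in } (\alpha(0),\beta(0)).
\end{array}
\right.
\label{control}
\end{equation}
Here $u(t)=y_0(\alpha(0))+\int_0^tv$, and the control is the velocity $v\in L^2(0,T)$ of the actuator. Where $v=0$ the actuator is idle and the left end is clamped.

The time one has to \emph{wait} in order to control (\ref{control}) is known. It is the time $T^*$ at which the ray leaving the left endpoint at $t=0$ comes back to it. For $V=0$ this was proved by Sengouga \cite{Sengouga} for uniform motions, by Haak and Hoang \cite{Haak} for a class of motions of one endpoint, and by Mokhtari \cite{Mokhtari} under (\ref{assumption}), including $T=T^*$. Shao \cite{Shao} treated smooth boundaries and lower order terms for $T>T^*$.

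We ask instead how long the actuator has to \emph{work}. Mokhtari also studies a boundary feedback whose gain varies in time, and his stability criterion samples the gain only along the successive returns of each ray. Moving endpoints can pack these returns together. One may therefore hope to wait until a group of rays is packed, and then remove the whole group in a short time. What is the least total duration of the control, and can it be arbitrarily small?

On a fixed interval, waiting gains nothing. Agresti, Andreucci and Loreti \cite[Theorem 1.3 and Corollary 1.4]{Agresti} showed that time windows are sufficient for boundary observation exactly when they cover a full round trip, modulo the round trip time. This is the closest result we know. Time-dependent observation regions in fixed domains are also studied in \cite{LeRousseau}, and measurable space-time regions in \cite{Niu,Huang}. In finite dimension, minimizing the support of a control is called maximum hands-off control \cite{Nagahara}.

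For a periodically moving endpoint the returns of a ray form an orbit of a circle map. Cooper \cite{Cooper} and de la Llave and Petrov \cite{Llave} used this to show that resonant motions concentrate waves into narrow packets. Ammari, Bchatnia and El Mufti \cite{Ammari1,Ammari2} obtained observability and stabilization when the circle map is well conjugated to a rotation. These works do not consider the duration of the control.

We prove three results. Theorem \ref{formula} gives the minimal actuation time for every motion satisfying (\ref{assumption}), every $V$ and every horizon $T\geq T^*$. Theorem \ref{periodic} computes its limit as $T\to\infty$ for periodic motions. Theorem \ref{generic} shows, for two large classes of periodic motions, that it tends to zero exponentially for an open dense set of lengths of the string.

The last result is the hardest. It requires proving that mode locking is dense in a \emph{given} one-parameter family of circle maps. For families $f+a$, this is classical when $f$ is generic, or entire and not a rotation; see \cite{Herman,Boyland}. Neither statement covers even a sinusoidal endpoint, whose ray map comes from Kepler's equation and is not entire.

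We adopt the following notation, largely from \cite{Mokhtari}.
\begin{itemize}
\item For a function $c$ we set $c^{\pm}(t)=t\pm c(t)$. The $n$-th iterate of a map $f$ is $f^{[n]}$.
\item The state space at time $t$ is
\[
\HH_t=\{(y_0,y_1)\in (H^1\times L^2)(\alpha(t),\beta(t)):\ y_0(\beta(t))=0\},
\]
with squared norm $\|y_0'\|_{L^2}^2+\|y_1\|_{L^2}^2$.
\item $|E|$ is the Lebesgue measure of $E$, and $L^2(E)$ consists of the $L^2$ functions vanishing outside $E$.
\item $C$ is a positive constant whose value may change, and $X\asymp Y$ means $X/C\leq Y\leq CX$.
\end{itemize}
A ray that leaves the left endpoint at time $t$ returns to it at time $\theta(t)$, where
\begin{equation}
\theta=(\alpha^+)^{-1}\circ\beta^+\circ(\beta^-)^{-1}\circ\alpha^-,\qquad T^*=\theta(0).
\label{theta}
\end{equation}
We call $\theta$ the \emph{ray map}. It is conjugate by $\alpha^-$ to the map $\phi$ of \cite{Mokhtari}. It is $C^1$, with $\theta'>0$ and $\theta(t)>t$. As it has no fixed point, its orbits tend to infinity, and the intervals $\theta^{[n]}([0,T^*))$, $n\geq0$, partition $[0,\infty)$. For $s\in[0,T^*)$ we denote by $N_T(s)$ the number of integers $n\geq0$ with $\theta^{[n]}(s)<T$.

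\section{Main results}

\subsection{The minimal actuation time}

\begin{definition}
Let $T\geq T^*$. A measurable set $E\subset(0,T)$ is a control set if every state in $\HH_0$ can be steered to every state in $\HH_T$ by some $v\in L^2(E)$. The minimal actuation time is
\[
\A(T)=\inf\{|E|:\ E\subset(0,T)\text{ is a control set}\}.
\]
\end{definition}

The set $E$ is chosen once and for all, independently of the two states.

\begin{theorem}
\label{formula}
Assume (\ref{assumption}), $T\geq T^*$ and $V\in L^\infty(Q_T)$. Then
\begin{equation}
\A(T)=\int_0^{T^*}\min_{0\leq n<N_T(s)}(\theta^{[n]})'(s)\,ds.
\label{AT}
\end{equation}
If $V=0$, the infimum is attained, and for a measurable $E\subset(0,T)$ the following are equivalent:
\begin{enumerate}
\item[(i)] $E$ is a control set;
\item[(ii)] $E$ meets the orbit $\{\theta^{[n]}(s)\}_{n\geq0}$ of almost every $s\in(0,T^*)$;
\item[(iii)] the feedback that imposes $y_t=y_x$ at the left endpoint for $t\in E$, and $v=0$ for $t\notin E$, brings every initial state to zero at time $T$.
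\end{enumerate}
\end{theorem}

In particular $\A$ is non-increasing and $\A(T^*)=T^*$. We write $\A_\infty=\lim_{T\to\infty}\A(T)$.

\begin{remark}
For $\alpha(t)=rt$ and $\beta(t)=1+kt$ with $-1<r\leq k<1$, we have $\theta'\geq1$, so $\A(T)=T^*$ for all $T\geq T^*$. For $r=k=0$ and $V=0$ this is the situation of \cite{Agresti}.
\end{remark}

\subsection{Periodic motions}

Suppose that $\alpha$ and $\beta$ are $1$-periodic, and extend them to $\R$. Then $\theta(t+1)=\theta(t)+1$, so $\theta$ induces a diffeomorphism of $\R/\Z$. Its rotation number $\rho=\lim\theta^{[n]}(0)/n>0$ is the mean duration of a round trip. An \emph{invariant density} is a $1$-periodic function $h\geq0$ such that $\int_0^1h=1$ and $(h\circ\theta)\theta'=h$ almost everywhere.

We use these classical facts on circle homeomorphisms \cite[Chapter 11]{Katok}. The rotation number is a continuous non-decreasing function of the lift. If two lifts satisfy $f<g$ and one has irrational rotation number, their rotation numbers differ. If $\rho$ is irrational, there is no periodic orbit and there is exactly one invariant probability measure. If $\rho=p/q$ in lowest terms, the set
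\[
\mathcal P=\{t\in\R:\ \theta^{[q]}(t)=t+p\}
\]
is not empty.

We call the motion \emph{hyperbolic} if $\rho=p/q$ and $(\theta^{[q]})'\neq1$ on $\mathcal P$. Then $\mathcal P$ is finite modulo $1$. At the two ends of a component $I$ of $\R\setminus\mathcal P$, the derivative $(\theta^{[q]})'$ takes values $e^{\lambda_I^+}>1$ and $e^{-\lambda_I^-}<1$.

\begin{theorem}
\label{periodic}
Assume that $\alpha,\beta$ satisfy (\ref{assumption}) and are $1$-periodic. If there is no bounded invariant density, then $\A_\infty=0$. Otherwise
\begin{equation}
\A_\infty=\max\left\{\frac{\rho}{\|h\|_\infty}:\ h\text{ is a bounded invariant density}\right\}.
\label{Ainf}
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $\rho$ is rational, then $\A_\infty=0$ if and only if $|\mathcal P|=0$.
\item[(ii)] If the motion is hyperbolic, then
\begin{equation}
\lim_{T\to\infty}\frac{\ln\A(T)}{T}=-\omega,\qquad
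\omega=\frac1p\min_I\frac{\lambda_I^+\lambda_I^-}{\lambda_I^++\lambda_I^-}>0.
\label{rate}
\end{equation}
If in addition $\alpha,\beta\in C^2$, then $\A(T)\asymp e^{-\omega T}$.
\end{enumerate}
\end{theorem}

We next fix the two oscillations and vary the distance between them.

\begin{theorem}
\label{generic}
Let $\alpha,b\in C^1(\R)$ be $1$-periodic with $|\alpha'|,|b'|<1$, and let $\beta=L+b$, where $L>L_0:=\max(\alpha-b)$. Assume one of the following:
\begin{enumerate}
\item[(a)] at least one of $\alpha,b$ is not real analytic;
\item[(b)] $\alpha$ and $b$ are real analytic, algebraic over the field $\CC(e^{2\pi it})$, and not both constant.
\end{enumerate}
Then the motion is hyperbolic for all $L$ in an open dense subset of $(L_0,\infty)$. For these $L$ and every $V$ bounded on each $Q_T$, the time $\A(T)$ tends to zero exponentially as $T\to\infty$.

In case (b), moreover, $\A_\infty=0$ for every $L$ with rational rotation number, except possibly for $L$ in a finite union of arithmetic progressions.
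\end{theorem}

Case (b) contains all pairs of trigonometric polynomials that are not both constant. The amplitudes and speeds may be as small as we like.

\begin{example}[Sinusoidal endpoint]
Let $\alpha=0$ and $\beta(t)=L+\frac{k}{2\pi}\sin2\pi t$, with $0<k<1$. Then $\theta(t-\beta(t))=t+\beta(t)$. For $L=1/2$ we have $\rho=1$. The points of $\mathcal P$ correspond to $\sin2\pi t=0$, and there $\theta'=\left(\frac{1+k}{1-k}\right)^{\pm1}$. Hence
\[
\A(T)\asymp\left(\frac{1-k}{1+k}\right)^{T/2},
\]
whereas $\A\equiv1$ for the same string with fixed ends.
\end{example}

\begin{example}[An exceptional motion]
\label{law}
Take $\alpha=0$ and the motion introduced by Law \cite{Law},
\[
b(t)=\frac1{2\pi}\arcsin(k\sin2\pi t),\qquad 0<k<1.
\]
Suppose $|\sin2\pi L|>k$. Put $\eta=k/\sin2\pi L$, $X(s)=1+\eta\sin2\pi s$ and $X_\pm=X(t\pm\beta(t))$. The identity $X\circ\theta=\theta'X$ is equivalent to $X_+-X_-=b'(X_++X_-)$. Since $b'=k\cos2\pi t/\cos2\pi b$, it follows from
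\[
\eta\,(\sin2\pi\beta\cos2\pi b-\cos2\pi\beta\sin2\pi b)=\eta\sin2\pi L=k.
\]
So $\sqrt{1-\eta^2}/X$ is an invariant density, and (\ref{Ainf}) gives
\[
\A_\infty\geq\rho\,\sqrt{\frac{|\sin2\pi L|-k}{|\sin2\pi L|+k}}>0,
\]
with equality when $\rho$ is irrational. Here $\A_\infty$ is positive on whole intervals of lengths. Thus Theorem \ref{generic} does not extend to all non-constant analytic motions.
\end{example}

\begin{remark}
Let $\alpha,b$ be $C^\infty$. If $\rho$ is Diophantine, $\theta$ is smoothly conjugate to a rotation \cite{Herman,Yoccoz}, so $\A_\infty>0$. In a smooth family with non-constant rotation number, a smooth conjugacy exists for a set of parameters of positive measure \cite{Herman2}. In case (b), therefore, $\A_\infty$ vanishes on an open dense set of lengths and is positive on a set of lengths of positive measure. One cannot replace ``open dense'' by ``almost every'' in Theorem \ref{generic}.
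\end{remark}

\section{Construction of the solution}
\label{construction}

We first take $V=0$ and follow the characteristics, as in \cite{Mokhtari}. We redo the computation because the Dirichlet condition on a moving endpoint gives $y_t+\beta'y_x=0$, whereas \cite{Mokhtari} works with $y_t=0$ there. This changes the amplitude of a reflected wave, but not the time $T^*$.

Extend $v$ by zero after $T$ and write $y=P(t-x)+R(t+x)$. The boundary conditions become
\begin{equation}
P\circ\alpha^-+R\circ\alpha^+=u,\qquad P\circ\beta^-+R\circ\beta^+=0.
\label{bc}
\end{equation}
The wave arriving at the left endpoint is $z=(R\circ\alpha^+)'$.

\begin{lemma}
\label{free}
Let $V=0$. System (\ref{control}) has a unique finite energy solution, and
\begin{equation}
z(\theta(t))\,\theta'(t)=z(t)-v(t)\quad\text{for a.e. }t>0.
\label{rec}
\end{equation}
The map from the state at time $t$ to $z|_{(t,\theta(t))}$ is an isomorphism of $\HH_t$ onto $L^2(t,\theta(t))$, with bounds independent of $t$. For $T\geq T^*$ there is an isomorphism $\HH_T\to L^2(0,T^*)$, independent of the data and of $v$, under which the state at time $T$ becomes
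\begin{equation}
s\longmapsto z(s)-\sum_{0\leq n<N_T(s)}v(\theta^{[n]}(s))\,(\theta^{[n]})'(s).
\label{final}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{theta}) and (\ref{bc}),
\[
R\circ\alpha^+\circ\theta=-P\circ\alpha^-=R\circ\alpha^+-u.
\]
Differentiating gives (\ref{rec}).

The state at time $t$ is equivalent to the pair formed by $R'=(y_t+y_x)/2$ on $(\alpha^+(t),\beta^+(t))$ and $P'=(y_t-y_x)/2$ on $(\beta^-(t),\alpha^-(t))$. By the second condition in (\ref{bc}), the latter function is equivalent to $R'$ on $(\beta^+(t),\alpha^+(\theta(t)))$. So the state is equivalent to $z$ on $(t,\theta(t))$. All these changes of variable are uniformly bi-Lipschitz.

In particular the initial state determines $z$ on $(0,T^*)$. Then (\ref{rec}) determines $z$ on $(0,\infty)$, and $R$ and $P$ follow, up to opposite constants. This gives existence and uniqueness.

Finally, write $N=N_T(s)$. The map $s\mapsto\theta^{[N]}(s)$ is a piecewise $C^1$ bijection of $[0,T^*)$ onto $[T,\theta(T))$, with derivative bounded above and below. Iterating (\ref{rec}) shows that $z(\theta^{[N]}(s))(\theta^{[N]})'(s)$ equals (\ref{final}).
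\end{proof}

Let $S(t,s):\HH_s\to\HH_t$ be the evolution for $V=0$ and $v=0$. For general $V$, the state $Y=(y,y_t)$ is obtained by Picard iteration from
\begin{equation}
Y(t)=Y^0(t)-\int_0^tS(t,s)\,(0,Vy(s))\,ds,
\label{duhamel}
\end{equation}
where $Y^0$ is the solution of Lemma \ref{free}. By Gronwall's lemma, $y\in H^1(Q_T)$ depends continuously on the initial state and on $v$. Time can be reversed, so the uncontrolled evolution with potential is an isomorphism.

Let $\Lambda_V:L^2(0,T)\to\HH_T$ send $v$ to the state reached at time $T$ from the zero state. Then $E$ is a control set exactly when $\Lambda_V(L^2(E))=\HH_T$. The next lemma is a compactness--uniqueness argument.

\begin{lemma}
\label{compact}
For $T\geq T^*$, the operator $\Lambda_V-\Lambda_0$ is compact and $\Lambda_V$ is onto.
\end{lemma}

\begin{proof}
By (\ref{duhamel}), $\Lambda_V-\Lambda_0$ factors through the compact embedding $H^1(Q_T)\subset L^2(Q_T)$.

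Since the uncontrolled evolution is invertible, it suffices to prove surjectivity for $T=T^*$. Then $\Lambda_0$ is an isomorphism by (\ref{final}), so $\Lambda_V$ is Fredholm of index zero. We show that it is injective.

Let $\Lambda_Vv=0$. Use the coordinates $\xi=t-x$, $\zeta=t+x$, and put $\xi_0=\alpha^-(0)$, $\zeta_0=\alpha^+(T^*)$. By finite speed of propagation, forward from $0$ and backward from $T^*$, $y$ vanishes where $\xi\leq\xi_0$ and where $\zeta\geq\zeta_0$. The point $(\xi_0,\zeta_0)$ lies on the right boundary. Hence, by (\ref{assumption}), for each remaining point $(\xi,\zeta)$ of $Q_{T^*}$ the rectangle $(\xi_0,\xi)\times(\zeta,\zeta_0)$ lies in $Q_{T^*}$. Integrating $4y_{\xi\zeta}=-Vy$ over it gives
\[
y(\xi,\zeta)=\frac14\int_{\xi_0}^{\xi}\int_{\zeta}^{\zeta_0}Vy.
\]
Iterating, $|y|\leq\|y\|_\infty C^n/(n!)^2$ for all $n$. Thus $y=0$ and $v=0$.
\end{proof}

\section{Proof of main results}

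\subsection{Proof of the formula for the actuation time}

We prove Theorem \ref{formula}. Let $\mathcal M$ be the right-hand side of (\ref{AT}). For every measurable $E\subset(0,T)$,
\[
|E|=\int_0^{T^*}\sum_{0\leq n<N_T(s)}\mathbf 1_E(\theta^{[n]}(s))\,(\theta^{[n]})'(s)\,ds.
\]
So (ii) implies $|E|\geq\mathcal M$. Let $n(s)$ be the least index at which the minimum in (\ref{AT}) is attained. The set
\[
E_0=\{\theta^{[n(s)]}(s):\ 0<s<T^*\}
\]
is measurable, satisfies (ii), and has measure $\mathcal M$. It meets almost every orbit exactly once, so by (\ref{final}) the operator $\Lambda_0:L^2(E_0)\to\HH_T$ is an isomorphism.

\emph{Lower bound.} Let $E$ be a control set, and let $B:\HH_T\to L^2(E)$ be a bounded right inverse of $\Lambda_V$. By Lemma \ref{compact}, $\Lambda_0B$ is a compact perturbation of the identity. Hence $\Lambda_0(L^2(E))$ has finite codimension. In the representation (\ref{final}), its elements vanish on the set of those $s$ whose orbit misses $E$. That set must be null. So (ii) holds and $|E|\geq\mathcal M$.

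\emph{Upper bound.} By Lemma \ref{compact}, the space $\mathcal X=\Lambda_V(L^2(E_0))$ has finite codimension $d$. Split $(0,T)$ into finitely many intervals $I_k$ of length at most $\eps$. Since $\Lambda_V$ is onto, the spaces $\Lambda_V(L^2(I_k))$ span $\HH_T/\mathcal X$, and at most $d$ of them are needed to do so. Adding the corresponding intervals to $E_0$ gives a control set of measure at most $\mathcal M+d\eps$. As $d$ does not depend on $\eps$, (\ref{AT}) follows.

\emph{The case $V=0$.} We have seen that (i) implies (ii). Conversely, under (ii), we can give the sum in (\ref{final}) any value by acting only at the first point of each orbit that lies in $E$. So (i) holds, and $E_0$ attains the infimum.

At the left endpoint $v-z=\frac12(1-\alpha')(y_t-y_x)$. The feedback in (iii) is therefore $v=\mathbf 1_Ez$, and (\ref{rec}) becomes $(z\circ\theta)\theta'=(1-\mathbf 1_E)z$. The final state is represented by
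\[
z(s)\prod_{0\leq n<N_T(s)}\left(1-\mathbf 1_E(\theta^{[n]}(s))\right).
\]
It vanishes for all initial states exactly when (ii) holds. This completes the proof.

\subsection{Proof of the theorem on periodic motions}

We prove Theorem \ref{periodic}. Put $g=\inf_{n\geq0}(\theta^{[n]})'$, a $1$-periodic function with values in $[0,1]$. By (\ref{AT}) and dominated convergence, $\A_\infty=\int_0^{T^*}g$. The chain rule gives
\[
g=\min\{1,(g\circ\theta)\theta'\}\leq(g\circ\theta)\theta'.
\]
Both ends of this inequality have the same integral over a period, so they agree almost everywhere. It follows that $\int_0^{\theta^{[n]}(0)}g=n\A_\infty$. Dividing by $n$ and passing to the limit, we get
\[
\A_\infty=\rho\int_0^1g.
\]
If $h$ is a bounded invariant density, then $h=(h\circ\theta^{[n]})(\theta^{[n]})'\leq\|h\|_\infty(\theta^{[n]})'$ for all $n$. Thus $h\leq\|h\|_\infty\,g$ and $\A_\infty\geq\rho/\|h\|_\infty$. If $\A_\infty>0$, then $h=g/\int_0^1g$ is an invariant density with $\|h\|_\infty\leq\rho/\A_\infty$. This proves the first assertion and (\ref{Ainf}).

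\emph{Proof of (i).} Let $\rho=p/q$ and $\Theta=\theta^{[q]}-p$. Each component $I$ of $\R\setminus\mathcal P$ is bounded, and is a disjoint union of intervals $I_k=\Theta^{[k]}(I_0)$, $k\in\Z$, with $\overline{I_0}\subset I$. The function $g$ has the same integral on every $I_k$, so $g=0$ almost everywhere on $I$. At a non-isolated point $s$ of $\mathcal P$ we have $\Theta'(s)=1$. The sequence $(\theta^{[n]})'(s)$ is then periodic, and $g(s)>0$. This proves (i).

\emph{Proof of (ii).} Let $g_N=\min_{0\leq n\leq N}(\theta^{[n]})'$. Since $\theta'$ is bounded above and below, $g_{N+1}\asymp g_N\asymp g_N\circ\theta$ uniformly in $N$. Finitely many iterates of $[0,T^*)$ cover $[0,1]$, finitely many periods cover $[0,T^*]$, and $N_T(s)=qT/p+O(1)$. With $N=\lfloor T/p\rfloor$ we obtain
\begin{equation}
\A(T)\asymp\int_0^1\min_{0\leq n\leq N}(\Theta^{[n]})'
=\sum_I\sum_{k\in\Z}\int_{I_0}\min_{0\leq n\leq N}(\Theta^{[k+n]})',
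\label{sum}
\end{equation}
where $I$ runs over the finitely many components modulo $1$.

For $\lambda=(\lambda^+,\lambda^-)$ with positive entries, put $e_\lambda(k)=\min\{e^{\lambda^+k},e^{-\lambda^-k}\}$. Summing two geometric series gives
\begin{equation}
\sum_{k\in\Z}\min_{0\leq n\leq N}e_\lambda(k+n)
=\sum_{k\in\Z}\min\{e^{\lambda^+k},e^{-\lambda^-(k+N)}\}
\asymp\exp\left(-\frac{\lambda^+\lambda^-N}{\lambda^++\lambda^-}\right).
\label{geom}
\end{equation}
The intervals $I_k$ tend to the repelling end of $I$ as $k\to-\infty$ and to its attracting end as $k\to+\infty$. So for each small $\eps>0$ we have, on $I_0$ and for all $k$,
\[
C_\eps^{-1}\,e_{\lambda_I+(\eps,\eps)}(k)\leq(\Theta^{[k]})'\leq C_\eps\,e_{\lambda_I-(\eps,\eps)}(k).
\]
Together with (\ref{sum}) and (\ref{geom}), this gives (\ref{rate}). If $\Theta\in C^2$, then $\ln\Theta'$ is Lipschitz. Since the $I_k$ approach the ends of $I$ exponentially fast, we may then take $\eps=0$. This completes the proof.

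\subsection{Proof of the density theorem}

We now prove Theorem \ref{generic}. Define $f_j$ for $j\in\Z$ by
\[
f_0=b^+\circ(b^-)^{-1},\qquad f_1=\alpha^-\circ(\alpha^+)^{-1},\qquad f_{j+2}=f_j.
\]
These are increasing $C^1$ diffeomorphisms of $\R$ commuting with $x\mapsto x+1$, and they do not depend on $L$. The change of variable $x=\alpha^-(t)+L$ conjugates $\theta$ to
\[
F_L=(f_1+L)\circ(f_0+L).
\]
This map is defined for all real $L$, and $\partial_LF_L>1$. Let $\rho(L)$ be its rotation number. A \emph{plateau} is an interval of positive length on which $\rho$ is constant and rational. The main point is that every open interval contains a plateau. We treat cases (a) and (b) separately.

\subsubsection*{Motions that are not analytic}

\begin{proposition}
\label{analytic}
If some nonempty open interval $J$ contains no plateau, then $\alpha$ and $b$ are real analytic.
\end{proposition}

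We make the length complex. This is Arnold's construction of the complex rotation number \cite{Buff}, here with two strips and $C^1$ gluing maps. We then continue the Fourier coefficients of the invariant measure across $J$. That step is modelled on Kotani's continuation of Weyl functions for Schr\"odinger operators \cite{Kotani}.

We use the Ahlfors--Bers theorem \cite{Ahlfors}. If $\nu\in L^\infty(\CC)$ and $\|\nu\|_\infty<1$, there is a unique quasiconformal homeomorphism $W$ of $\CC$ fixing $0$ and $1$ such that $\bar\partial W=\nu\,\partial W$. If $\nu$ depends holomorphically on a parameter, then $W(w)$ is holomorphic in the parameter and jointly continuous.

For $a=L+i\eps$ with $\eps>0$, let $\Sigma=\{0\leq\im w\leq\eps\}$ and $\Sigma_1=\{w\in\Sigma:0\leq\operatorname{Re}w\leq1\}$. Map the strip $B_j=\{-j\leq\im w\leq1-j\}$ onto $\Sigma$ by the $C^1$ diffeomorphism
\[
\Psi_j(x+i(s-j))=(1-s)x+s(f_{j-1}(x)+a),\qquad x\in\R,\quad 0\leq s\leq1.
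\]
On $B_j$ set
\[
\nu_a=\frac{\bar\partial\Psi_j}{\partial\Psi_j}=\frac{\partial_x\Psi_j+i\partial_s\Psi_j}{\partial_x\Psi_j-i\partial_s\Psi_j}.
\]
Since $\partial_x\Psi_j>0$ and $\im\partial_s\Psi_j=\eps$, we have $\|\nu_a\|_\infty<1$. Also, $\nu_a$ has periods $1$ and $2i$ and is holomorphic in $a$. The corresponding map $W_a$ conjugates these two translations to conformal automorphisms of $\CC$ without fixed points. Hence
\[
W_a(w+1)=W_a(w)+1,\qquad W_a(w+2i)=W_a(w)+\tau(a).
\]
The function $\tau$ is holomorphic, and $\im\tau>0$ because $W_a$ is an orientation preserving homeomorphism.

The maps $H_j=W_a\circ\Psi_j^{-1}$ are continuous on $\Sigma$ and conformal inside. They satisfy
\begin{equation}
H_j(w+1)=H_j(w)+1,\qquad H_{j+1}(f_j(x)+a)=H_j(x),\qquad H_{j+2}=H_j-\tau
\label{glue}
\end{equation}
for $w\in\Sigma$ and $x\in\R$. Computing the area of $\CC/(\Z+\tau\Z)$ gives
\begin{equation}
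\iint_{\Sigma_1}\left(|H_0'|^2+|H_1'|^2\right)=\im\tau(a).
\label{area}
\end{equation}

For real $L$, choose an $F_L$-invariant probability measure $\mu_0$ on $\R/\Z$. Let $M_0$ be a right-continuous distribution function of its periodic lift. Define $M_j$ and $\mu_j=dM_j$ for all $j\in\Z$ by
\begin{equation}
M_{j+1}\circ(f_j+L)=M_j.
\label{M}
\end{equation}
By invariance, $M_{j+2}-M_j$ is a constant independent of $j$.

For one analytic gluing map, the following lemma is contained in the main theorem of \cite{Buff}. We need it for $C^1$ maps.

\begin{lemma}
\label{tau}
The function $\im\tau(L+i\eps)$ is bounded for $L\in\R$ and $0<\eps\leq1$. If $\rho(L)$ is irrational, it tends to zero as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $K\geq1$ bound all the $f_j'$ and $1/f_j'$. Put
\[
D_j(x)=\mu_j((x,x+K\eps]),\qquad
\varphi_j(x)=\frac1\eps\int_0^\eps M_j(x+\sigma)\,d\sigma,\qquad
\widetilde\varphi_j=\varphi_{j-1}\circ(f_{j-1}+L)^{-1}.
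\]
By (\ref{M}), both $\varphi_j-M_j$ and $\widetilde\varphi_j-M_j$ lie between $0$ and $D_j$. Likewise, both $\varphi_j'$ and $\widetilde\varphi_j'$ lie between $0$ and $KD_j/\eps$ almost everywhere. Define on $\Sigma$
\[
U_j(x+i\sigma)=(1-\sigma/\eps)\,\varphi_j(x)+(\sigma/\eps)\,\widetilde\varphi_j(x).
\]
Then $|\nabla U_j|^2\leq(K^2+1)D_j^2/\eps^2$, and $U_{j+1}(f_j(x)+a)=U_j(x)$ for real $x$. So the functions $U_j\circ\Psi_j$ fit together into a Lipschitz function on $\CC$. Its composition $U$ with $W_a^{-1}$ belongs to $H^1_{\mathrm{loc}}$ and equals $U_j\circ H_j^{-1}$ on $W_a(B_j)$.

The gradient of $U$ has periods $1$ and $\tau$. As $U(w+1)=U(w)+1$, its horizontal component has mean $1$. By the Cauchy--Schwarz inequality, the Dirichlet integral of $U$ over a period cell is at least the area $\im\tau$ of the cell. Conformal invariance of this integral, and the identity $\int_0^1D_j=K\eps$, give
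\[
\im\tau\leq\sum_{j=0,1}\iint_{\Sigma_1}|\nabla U_j|^2
\leq\frac{K^2+1}{\eps}\sum_{j=0,1}\int_0^1D_j^2
\leq K(K^2+1)\sum_{j=0,1}\sup D_j.
\]
For $\eps\leq1$ we have $D_j\leq K+1$. If $\rho(L)$ is irrational, the $\mu_j$ have no atoms, and $\sup D_j\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{analytic}]
Since $J$ contains no plateau, $\rho(L)$ is irrational for all but countably many $L\in J$. Fix $L_*\in J$ with $\rho(L_*)$ irrational.

\emph{Step 1: bounds.} Take a small upper half-disc centred at $L_*$. By Lemma \ref{tau}, $\im\tau$ is a bounded harmonic function there, with boundary values zero almost everywhere on the diameter. It therefore extends harmonically by odd reflection. So there is $\delta\in(0,1/2)$ with $[L_*-2\delta,L_*+2\delta]\subset J$ such that
\begin{equation}
\im\tau(a)\leq C\eps\qquad\text{for }|a-L_*|<2\delta,\quad \eps=\im a>0.
\label{linear}
\end{equation}
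For $j=0,1$ expand $H_j'(w)=\sum_{n\in\Z}h_{j,n}(a)e^{2\pi inw}$. For $n\neq0$,
\[
h_{j,n}(a)=2\pi in\int_0^1\left(W_a(x-ij)-x\right)e^{-2\pi inx}\,dx
\]
is holomorphic in $a$. By Parseval's identity, (\ref{area}) and (\ref{linear}),
\[
|h_{j,n}(a)|^2\,\frac1\eps\int_0^\eps e^{-4\pi n\sigma}\,d\sigma\leq C.
\]
Since $(1-e^{-x})/x\geq1/(1+x)$ for $x>0$, we obtain, on the half-disc of (\ref{linear}),
\begin{equation}
|h_{j,n}(a)|\leq C\sqrt n,\qquad |h_{j,-n}(a)|\leq C\sqrt n\,e^{-2\pi n\eps}\qquad(n\geq1).
\label{coeff}
\end{equation}

\emph{Step 2: boundary values.} Let $|L-L_*|<2\delta$, with $\rho(L)$ irrational. We claim that
\begin{equation}
\lim_{\eps\to0}h_{j,n}(L+i\eps)=\widehat{\mu_j}(n):=\int_{\R/\Z}e^{-2\pi inx}\,d\mu_j(x).
\label{limit}
\end{equation}
By (\ref{area}) and (\ref{linear}), there is $\sigma\in(0,\eps)$ such that the functions $G_j(x)=H_j(x+i\sigma)$ satisfy $\|G_j'\|_{L^2(0,1)}\leq C$. Every sequence $\eps\to0$ thus has a subsequence along which $G_j-G_j(0)$ converges uniformly to some $G_j^*\in H^1_{\mathrm{loc}}(\R)$. We have $G_j^*(x+1)=G_j^*(x)+1$ and $G_2^*=G_0^*$.

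By the Cauchy--Schwarz inequality on vertical segments, both boundary traces of $H_j$ are within $(\eps\im\tau)^{1/2}$ of $G_j$ in $L^2(0,1)$. Passing to the limit in (\ref{glue}), we see that $G_{j+1}^*\circ(f_j+L)-G_j^*$ is constant. So $dG_0^*$ is an $F_L$-invariant complex measure of total mass $1$ on $\R/\Z$. The positive and negative parts of its real and imaginary parts are invariant too, hence multiples of $\mu_0$ by unique ergodicity. It follows that $dG_0^*=\mu_0$, and then $dG_1^*=\mu_1$. The $n$-th Fourier coefficient of $G_j'$ is $h_{j,n}e^{-2\pi n\sigma}$, which proves (\ref{limit}).

\emph{Step 3: reflection.} Fix $j\in\{0,1\}$ and $n\geq1$. For $|a-L_*|<2\delta$ set
\[
\chi(a)=h_{j,n}(a)\quad\text{if }\im a>0,\qquad
\chi(a)=\overline{h_{j,-n}(\bar a)}\quad\text{if }\im a<0.
\]
This function is bounded, and holomorphic in each half-disc. By (\ref{limit}), and since $\mu_j$ is real, its vertical limits from the two sides agree almost everywhere on the diameter. By Morera's theorem and dominated convergence, $\chi$ extends holomorphically to the disc. From now on $\mu_j$ and $M_j$ refer to $L=L_*$, so that $\chi(L_*)=\widehat{\mu_j}(n)$.

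By (\ref{coeff}), $|\chi(a)|\leq C\sqrt n\,\exp(-2\pi n\max\{0,-\im a\})$. Averaging the subharmonic function $\ln|\chi|$ over the circle $|a-L_*|=\delta$ gives
\[
|\widehat{\mu_j}(n)|\leq C\sqrt n\,e^{-2\delta n}.
\]
Hence $M_0$ and $M_1$ are real analytic.

\emph{Step 4: conclusion.} The zeros of $M_0'$ in $\R/\Z$ form a finite set. It is invariant, because $(M_0'\circ F_{L_*})F_{L_*}'=M_0'$. There is no periodic orbit, so this set is empty. By (\ref{M}), all the $M_j$ are then analytic diffeomorphisms, and $f_j=M_{j+1}^{-1}\circ M_j-L_*$ is analytic. Finally,
\[
(b^-)^{-1}=\tfrac12(\mathrm{id}+f_0),\qquad(\alpha^+)^{-1}=\tfrac12(\mathrm{id}+f_1)
\]
are analytic with positive derivative. So $b$ and $\alpha$ are analytic.
\end{proof}

\subsubsection*{Algebraic motions}

Here we use Ax's theorem \cite{Ax}. If $r\geq1$ analytic functions $s_1,\dots,s_r$ on an interval are linearly independent over $\mathbb Q$ modulo constants, then the field
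\[
\CC(s_1,\dots,s_r,e^{2\pi is_1},\dots,e^{2\pi is_r})
\]
has transcendence degree at least $r+1$ over $\CC$.

\begin{proposition}
\label{algebraic}
Assume (b). The lengths $L>L_0$ for which some iterate $\theta^{[q]}$, $q\geq1$, is a translation lie in a finite union of arithmetic progressions.
\end{proposition}

\begin{proof}
Let $t_0(s)=s<t_1(s)<t_2(s)<\cdots$ be the reflection times of the ray that leaves the left endpoint at time $s$, so that $t_{2n}=\theta^{[n]}$. Each $t_j$ is analytic on $\R$, and $t_j(s+1)=t_j(s)+1$. Put $c_j=-\alpha$ for even $j$ and $c_j=b$ for odd $j$. Since the ray has unit speed,
\begin{equation}
t_{j+1}-t_j=L+c_j(t_j)+c_{j+1}(t_{j+1}).
\label{flight}
\end{equation}
Suppose that $t_{2q}-t_0$ is constant. Among all pairs $m\geq0$, $d\geq1$ for which $t_{m+d}-t_m$ is a constant $\kappa$, choose one with $d$ minimal. Summing (\ref{flight}) gives
\begin{equation}
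\sum_{j=m}^{m+d-1}\gamma_j(t_j)=\kappa-dL,
\label{relation}
\end{equation}
where
\[
\gamma_m(t)=c_m(t)+c_{m+d}(t+\kappa),\qquad \gamma_j=2c_j\quad(m<j<m+d).
\]
We claim that every $\gamma_j$ is constant.

From $t_m,\dots,t_{m+d-1}$ choose a basis $s_1,\dots,s_r$ of their span over $\mathbb Q$ modulo constants. For $m\leq j<m+d$ write $t_j=\ell_j(s_1,\dots,s_r)$, where $\ell_j$ is a real affine function with rational linear part. Replacing $s$ by $s+1$ shows that the coefficients of each linear part add up to $1$. The linear parts are distinct, by the minimality of $d$. Hence no two of them are proportional. Consider the analytic function
\[
\Gamma(w)=\sum_{j=m}^{m+d-1}\gamma_j(\ell_j(w))-\kappa+dL,\qquad w\in\R^r.
\]
By (b), it is algebraic over $\CC(e^{2\pi iw_1},\dots,e^{2\pi iw_r})$.

Suppose $\Gamma\not\equiv0$. Then it satisfies a relation
\[
\sum_k\Pi_k(e^{2\pi iw_1},\dots,e^{2\pi iw_r})\,\Gamma(w)^k=0
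\]
with polynomials $\Pi_k$ and $\Pi_0\neq0$. By (\ref{relation}), $\Gamma(s_1,\dots,s_r)=0$, so $\Pi_0(e^{2\pi is_1},\dots,e^{2\pi is_r})=0$. The field $\mathbb K=\CC(e^{2\pi is_1},\dots,e^{2\pi is_r})$ thus has transcendence degree at most $r-1$. For $m\leq j<m+d$, the functions $e^{2\pi it_j}$ are algebraic over $\mathbb K$, and so are the $c_j(t_j)$. By (\ref{flight}), all the differences $s_k-s_1$ are algebraic over $\mathbb K$. Therefore $\mathbb K(s_1,\dots,s_r)$ has transcendence degree at most $r$, which contradicts Ax's theorem.

So $\Gamma\equiv0$. If $d=1$ this is the claim. If $d\geq2$, fix $j$. For each $k\neq j$, differentiate $\Gamma$ along a direction in which $\ell_k$ is constant and $\ell_j$ is not. Only the $j$-th term survives, and we get $\gamma_j^{(d-1)}=0$. A periodic polynomial is constant, so the claim holds.

If $d\geq3$, the claim makes both $\alpha$ and $b$ constant, which is excluded. So $d\in\{1,2\}$. In either case $c_m$ is not constant, since otherwise the claim would make both $c_m$ and $c_{m+1}$ constant. Let $n\geq1$ be the least index with $\widehat{c_m}(n)\neq0$. As $\gamma_m$ is constant,
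\[
\widehat{c_m}(n)+e^{2\pi in\kappa}\,\widehat{c_{m+d}}(n)=0.
\]
This confines $\kappa$ to one coset of $\frac1n\Z$, which depends only on $d$ and on the parity of $m$. Replacing each $\gamma_j$ by its mean in (\ref{relation}) gives $L=\kappa/d-\int_0^1(b-\alpha)$. So $L$ lies in one of at most four arithmetic progressions.
\end{proof}

\subsubsection*{End of the proof of Theorem \ref{generic}}

Suppose that a bounded nonempty open interval $J\subset(L_0,\infty)$ contains no plateau. In case (a) this contradicts Proposition \ref{analytic}.

Consider case (b). The function $\rho$ cannot be constant and irrational on an interval, so it is strictly increasing on $J$. Being continuous, it is rational at infinitely many $L\in J$. Let $L\in J$ with $\rho(L)=p/q$. If $F_L^{[q]}(x)>x+p$ for some $x$, the same holds for slightly smaller $L'$. Then $\rho(L')\geq p/q$, contrary to strict monotonicity. The opposite inequality is excluded in the same way. So $\theta^{[q]}=\mathrm{id}+p$. This happens for infinitely many $L\in J$, contradicting Proposition \ref{algebraic}.

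Thus, in both cases, every open subinterval of $(L_0,\infty)$ contains a plateau. Fix $p/q$. Since $\partial_LF_L^{[q]}>1$, the equation $F_L^{[q]}(x)=x+p$ defines a $1$-periodic $C^1$ function $L=\mathcal L(x)$, whose range is $\rho^{-1}(p/q)$. We have $\mathcal L'(x)=0$ exactly when the periodic point $x$ has multiplier $1$. So the hyperbolic lengths in $\rho^{-1}(p/q)$ are the regular values of $\mathcal L$. The critical values form a compact set, which is null by Sard's theorem and contains the ends of the range. The hyperbolic lengths therefore form an open set that is dense in every plateau, hence dense in $(L_0,\infty)$. Theorem \ref{periodic}(ii) gives the exponential decay.

Finally, in case (b), let $\rho(L)$ be rational, with $L$ outside the progressions of Proposition \ref{algebraic}. Then $\mathcal P$ is the zero set of a nonzero analytic function, and $\A_\infty=0$ by Theorem \ref{periodic}(i). The proof is complete.

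\section{Further remarks and open questions}

\begin{itemize}
\item A short actuation has to be fast. Let $V=0$, and let $v\in L^2(E)$ steer a given state to zero. By (\ref{final}),
\[
\|z\|_{L^1(0,T^*)}\leq\|v\|_{L^1}\leq|E|^{1/2}\|v\|_{L^2}.
\]
For the feedback of Theorem \ref{formula}(iii), the first inequality is an equality. With this feedback the actuator travels the same total distance for every control set, but the $L^2$ cost of a nonzero state blows up as $|E|\to0$.

\item Theorem \ref{generic} does not cover analytic motions that are not algebraic in $e^{2\pi it}$. In Example \ref{law}, $f_0$ is projective: $\tan\pi f_0(x)=\frac{1+k}{1-k}\tan\pi x$. We do not know whether $\A_\infty$ can be positive on an interval of lengths when $f_0$ and $f_1$ are not finite covers of projective maps.

\item For $V\neq0$ we have not shown that the infimum $\A(T)$ is attained. The proof gives a set of measure exactly $\A(T)$ from which a subspace of finite codimension is reachable. Removing this defect is a unique continuation problem from a set of times that meets almost every ray only once.
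\end{itemize}

\end{document}
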